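# Can a Dictionary Be Learned in Polynomial Time When the Supports Are Arbitrary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms that provably recover a dictionary $A\in\mathbb R^{n\times m}$ from samples $y=Ax$ rely on randomness in the support of $x$. Awasthi and Vijayaraghavan (2018) asked whether efficient recovery is possible when the supports are arbitrary and only the nonzero values are random. We show that it is. For dictionaries with a restricted isometry property, our algorithm runs in polynomial time with polynomially many atoms and sparsity up to $n^{1-\gamma}$, for any fixed $\gamma>0$. For every bounded symmetric law of the values except uniform $\pm1$, it only needs each atom to be used with inverse polynomial probability. For $\pm1$ values, one pattern involving four atoms can make recovery impossible, and the algorithm succeeds whenever that pattern is absent. The main tools are a sum-of-squares inequality that holds separately for every support, and a procedure that covers the solutions of a polynomial system by polynomially many subspaces of constant dimension.

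## 1 Introduction

Dictionary learning seeks a set of vectors, called atoms, such that each data point is a combination of a few of them. Recovery guarantees usually assume that the atoms in a sample are chosen almost independently. Real features do not behave in this way. Some always occur together, some occur only in the presence of others, and their frequencies differ by orders of magnitude.

Awasthi and Vijayaraghavan (2018) therefore asked for an efficient algorithm that allows arbitrary supports. They gave one for a semirandom model, in which part of the data still has random supports. To our knowledge, the question has remained open without that random part.

**Our contributions.** We work with overcomplete dictionaries whose atoms are nearly orthogonal within each sample, and assume that no atom is extremely rare.

1. If the coefficients are bounded and have random signs, we compute in polynomial time a list that approximates every atom. Supports and magnitudes may be arbitrarily dependent (Theorem 1).
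2. If the nonzero values are i.i.d. from a bounded symmetric law other than uniform $\pm1$, we recover the dictionary itself, with no condition on how atoms co-occur (Theorem 2a).
3. For $\pm1$ values we recover the dictionary unless some four atoms almost always appear either two at a time or not at all (Theorem 2b). This exception cannot be removed (Theorem 3).

### 1.1 Comparison with existing work

The closest work is that of Awasthi and Vijayaraghavan (2018), who consider symmetric values that are bounded and bounded away from zero. Two of their results concern non-random supports.

- Their polynomial-time algorithm needs an inverse polynomial fraction of the supports to be random, and handles sparsity up to $\widetilde O(\sqrt n)$. We need no random supports and reach sparsity $n^{1-\gamma}$.
- For $\pm1$ values, they show that polynomially many samples identify the dictionary at almost linear sparsity, provided that every triple of atoms co-occurs with inverse polynomial frequency. That procedure takes exponential time. Their triple condition implies our condition on quadruples, and our procedure takes polynomial time.

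Barak, Kelner and Steurer (2015) and Ma, Shi and Steurer (2016) use sum-of-squares relaxations and allow some dependence between coefficients. They require the mixed moments $\mathbb E x_i^{d/2}x_j^{d/2}$ to be small compared with $\mathbb E x_i^d$. This excludes atoms that usually occur together.

Our results have three limitations. The exponent of the running time is a very large constant. Theorem 2 treats the law of the values as known. At sparsity $n/\mathrm{polylog}\,n$, which the identifiability result above covers, we need each atom to have frequency at least $1/\mathrm{polylog}\,n$.

### 1.2 Other related work

With random supports, square dictionaries are recovered by Spielman, Wang and Wright (2012) and Sun, Qu and Wright (2017). Overcomplete ones are recovered by Arora, Ge and Moitra (2014) and Novikov and White (2023), and circulant ones by Qu, Li and Zhu (2019) and Shi and Chi (2019). A square dictionary with every atom present in every sample gives independent component analysis (Frieze, Jerrum and Kannan, 1996). For worst-case coefficients, fitting a dictionary is NP-hard (Tillmann, 2015), and Bhaskara and Tai (2019) approximate the data with a larger dictionary without recovering the atoms.

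Several ingredients of our proof come from earlier work.

- Rounding by a Gaussian contraction is due to Ma, Shi and Steurer (2016). Truncating large eigenvalues beforehand follows Schramm and Steurer (2017).
- Sum-of-squares relaxations were used to produce lists by Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020).
- Covering a set by low-dimensional subspaces, with a net inside each, appears in sample-complexity bounds such as those of Du et al. (2018).
- Refining an atom by a signed average is used by Arora, Ge and Moitra (2014).
- The plan of generating and then testing candidates, the form of our test for $\pm1$ values, and the non-identifiability example behind Theorem 3 are due to Awasthi and Vijayaraghavan (2018).

## 2 Preliminaries

### 2.1 Problem setup

The dictionary $A\in\mathbb R^{n\times m}$ has unit columns $a_1,\dots,a_m$. We observe independent copies of
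$$y=Ax=\sum_{j\in S}x_ja_j,$$
where $S$ is the support of the random vector $x$. The law of $S$ is unknown. We write $p_i=\Pr(i\in S)$, and $A_S$ for the submatrix with columns in $S$.

An algorithm *recovers $A$ to accuracy $\tau$* if it returns exactly $m$ vectors which, after relabeling and changes of sign, satisfy $\|\hat a_i-a_i\|\le\tau$ for all $i$. Unmarked norms are Euclidean for vectors and spectral for matrices.

### 2.2 Pseudo-expectations

A *pseudo-expectation* of degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ in $u\in\mathbb R^n$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}f^2\ge0,\qquad \tilde{\mathbb E}[(\|u\|^2-1)f]=0$$
whenever the degrees permit. It *satisfies* a constraint $g\ge0$ if $\tilde{\mathbb E}[gf^2]\ge0$ for all such $f$. Evaluation at a unit vector that meets the constraints is an example. Pseudo-expectations obey the Cauchy–Schwarz inequality. For constant $D$, finding one that satisfies given constraints is a semidefinite program of polynomial size.

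We write $f\preceq g$ if $g-f$ is a sum of squares plus a multiple of $\|u\|^2-1$, all of constant degree. This implies $\tilde{\mathbb E}f\le\tilde{\mathbb E}g$, and the relation survives multiplication by any $h\succeq0$. The Cauchy–Schwarz inequality for sums, and every polynomial inequality valid on the whole real line, hold in this sense. We take $D$ to be a constant large enough for all the inequalities below.

### 2.3 Assumptions and conventions

Fix an integer $B\ge2$ and a number $b\in(0,1]$. We assume the following for some $\eta\in[1/n,\log^{-2}n]$.

- **(A1) Random signs.** Changing the sign of any coordinate preserves the law of $x$. Also $\|x\|_\infty\le1$, and $\mathbb E[x_i^2\mid i\in S]\ge b^2$ for all $i$.
- **(A2) Near orthogonality.** We have $m\le n^B$ and $|\langle a_i,a_j\rangle|\le n^{-1/B}$ for $i\ne j$. For every possible support $S$ and every $i$,
$$\|A_S\|\le B,\qquad \sum_{j\in S\setminus\{i\}}\langle a_i,a_j\rangle^2\le\eta^2 .$$
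- **(A3) Every atom is used.** $p_i\ge\eta^B$ for all $i$.

For full recovery we specialize (A1).

- **(A1′) Independent values.** $x_j=\xi_j\mathbf 1\{j\in S\}$, where the $\xi_j$ are independent of $S$ and i.i.d. from a fixed, known, symmetric law $\nu$. The law has no mass at zero, and the largest point of its support is $1$.

We call $\nu$ *Rademacher* if it is uniform on $\{\pm1\}$.

Constants may depend on $B,b,\nu$ and the target accuracy, and $n$ is sufficiently large. Put $\beta=n^{-B}$, so that $p_i\ge\beta$. A quantity is *negligible* if it is $n^{-\omega(1)}$.

We write $\hat{\mathbb E}$ for a sample average and use fresh samples at each stage. Since $\|y\|\le B\sqrt m$, Hoeffding's inequality makes every average we use accurate to any prescribed inverse polynomial, except with negligible probability.

We describe the algorithm as if convex programs and eigenproblems were solved exactly. The feasible regions and certificates below are polynomially bounded, and the denominators are at least inverse polynomial, so polynomially many bits of precision suffice.

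## 3 Main results

### 3.1 Upper bounds

**Theorem 1 (list recovery).** *Assume (A1)–(A3) and fix $\tau\in(0,1)$. There is an algorithm using $n^{O(1)}$ samples and time which, with probability at least $1-1/n$, outputs a list containing a vector within distance $\tau$ of every $a_i$.*

**Theorem 2 (recovery).** *Assume (A1′), (A2) and (A3), and fix $\tau\in(0,1)$. Suppose that either*

*(a) $\nu$ is not Rademacher, or*

*(b) $\nu$ is Rademacher, and every set $T$ of four atoms satisfies*
$$\Pr\big(|S\cap T|\notin\{0,2\}\big)\ge n^{-B}. \tag{1}$$

*Then an algorithm using $n^{O(1)}$ samples and time recovers $A$ to accuracy $\tau$ with probability at least $1-1/n$. If the support of $\nu$ is bounded away from zero, the accuracy can be taken to be $n^{-B}$.*

**Remarks.**

1. Increasing $B$ weakens every assumption, so $n^{-B}$ stands for any inverse polynomial.
2. Let $m$ and all $1/p_i$ be polynomial in $n$, let $|S|\le k$, and fix $\gamma>0$. Then (A2) and (A3) hold in each of these cases:
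   - $\|A_T^\top A_T-I\|\le n^{-\gamma/3}$ for all $|T|\le k+1$. Random dictionaries have this property for $k\le n^{1-\gamma}$.
   - The coherence $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$ satisfies $\mu\le n^{-\gamma}$ and $k\mu\le1$.
   - $A$ has orthonormal columns, with no restriction on $k$.
3. Random dictionaries also satisfy the assumptions at $k=n/\log^6n$ if every $p_i$ is at least $1/\mathrm{polylog}\,n$.
4. The supports need not be i.i.d. Let an adversary fix $N$ supports before the values are drawn, and impose the assumptions on their empirical law. Draw $\lfloor\sqrt N/n\rfloor$ of the samples with replacement. No index repeats except with probability $n^{-2}$, so the subsample is that close in total variation to an i.i.d. sample.

### 3.2 Lower bounds

**Theorem 3.** *Let $\nu$ be Rademacher, let $A$ have orthonormal columns, and let $T$ be a set of four atoms with $|S\cap T|\in\{0,2\}$ almost surely. Suppose that replacing a two-element $S\cap T$ by its complement in $T$ preserves the law of $S$. Then there is another dictionary $A'$ with orthonormal columns such that $A'x$ and $Ax$ have the same law. No estimator recovers each of $A$ and $A'$ to accuracy below $1/2$ with probability above $1/2$, whatever the number of samples.*

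**Remarks.**

1. For even $n=m$, take $S$ uniform on $\{1,2\},\{3,4\},\dots,\{n-1,n\}$. This example meets every hypothesis of Theorem 2(b) except (1). So under our assumptions the Rademacher law is the only one for which the supports can defeat recovery.
2. Boundedness cannot simply be dropped, even in Theorem 1. With Gaussian values, an orthogonal $A$ and $S=\{1,\dots,n\}$, the law of $y$ does not depend on $A$.

## 4 Proofs of upper bounds

The proof has three parts. We first write a polynomial system that the atoms solve, and show that each of its pseudo-solutions correlates with some atom. The system may have many other solutions, so we next cover all solutions by subspaces of constant dimension. This gives Theorem 1. Finally, we test the resulting candidates.

### 4.1 A self-normalized moment system

Let $\mathbb E_\pm$ denote expectation over the signs of $x$, given the magnitudes. For $f\in\mathbb R^n$ put $\sigma_f^2=\sum_jx_j^2\langle f,a_j\rangle^2$. Then
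$$\sigma_f^2\le B^2\|f\|^2,\qquad \sigma_f^{2l}\le\mathbb E_\pm\langle f,y\rangle^{2l}\le(2l-1)!!\,\sigma_f^{2l}. \tag{2}$$
In each inequality the difference is a sum of squares in $f$. For the last two, expand in the variables $x_j^2\langle f,a_j\rangle^2$. The ratio of the coefficients of a multi-index $\alpha$ is $(2l-1)!!/\prod_j(2\alpha_j-1)!!$, which lies between $1$ and $(2l-1)!!$.

By (A2) and Hoeffding's inequality,
$$\Pr\big(|\langle a_i,y\rangle-x_i|>\sqrt\eta\big)\le2e^{-1/(2\eta)}, \tag{3}$$
which is negligible.

Put $t=B+1$ and $\rho=b^{2t+2}\tau^2$. A constant $q\ge t$ will be chosen in Lemma 5. For a subspace $V\subseteq\mathbb R^n$, let $z=P_V^\perp u$ be the component of $u$ orthogonal to $V$. For $p\ge\beta/2$, the system $\mathcal S(V,p)$ in a unit vector $u$ is
$$\hat{\mathbb E}\langle u,y\rangle^{2t}\le3p,\qquad \hat{\mathbb E}\langle u,y\rangle^{2q}\le3p,\qquad \hat{\mathbb E}\big[\langle u,y\rangle^{2t+1}\langle z,y\rangle\big]\ge\tfrac34\rho p .$$
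The parameter $p$ is a guess for the frequency of an atom. Measuring all three moments against it keeps the constants below independent of that frequency.

Take enough samples that, for all $V$, each left side differs from its population version by a polynomial whose coefficients have absolute sum at most $\beta/n$. Every monomial satisfies $\pm u^\alpha\preceq1$. Hence a pseudo-expectation that satisfies $\mathcal S(V,p)$ also satisfies
$$\mathbb E\langle u,y\rangle^{2t}\le4p,\qquad \mathbb E\langle u,y\rangle^{2q}\le4p,\qquad \mathbb E\big[\langle u,y\rangle^{2t+1}\langle z,y\rangle\big]\ge\tfrac12\rho p. \tag{4}$$

**Lemma 4.** *If $p\le p_i\le2p$ and $\|P_V^\perp a_i\|\ge\tau$, then $u=a_i$ solves $\mathcal S(V,p)$.*

*Proof.* Let $Z=\langle a_i,y\rangle$. Outside the event in (3), every fixed integer $e\ge2t$ satisfies
$$|Z^e-x_i^e|\le C\sqrt\eta\,\mathbf 1\{i\in S\}+\eta^t .$$
By (A3), $\eta^t\le\eta p_i$. Therefore
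$$\mathbb EZ^{2l}\le(1+o(1))p_i\qquad\text{for } l\in\{t,q\}. \tag{5}$$
Since $\mathbb E[|\langle z,y\rangle|\mid S]\le B$, the same estimate and sign symmetry give
$$\mathbb E\big[Z^{2t+1}\langle z,y\rangle\big]=\langle z,a_i\rangle\,\mathbb Ex_i^{2t+2}+o(p_i).$$
Here $\langle z,a_i\rangle\ge\tau^2$, and $\mathbb Ex_i^{2t+2}\ge b^{2t+2}p_i$ by Jensen's inequality. The sampling errors are $o(p)$. ∎

### 4.2 Every pseudo-solution correlates with an atom

Suppose that $z$ has a small inner product with every atom. Given the magnitudes, $\langle z,y\rangle$ is then nearly Gaussian. A linear form that correlates with it must have high moments of Gaussian size, which the second constraint forbids. The next lemma makes this argument for each support separately, so the law of the supports plays no role.

Put $\ell=B^2$, $r=4\ell$ and $\Phi=\sum_j\langle z,a_j\rangle^r$.

**Lemma 5.** *There are constants $q$ and $c\in(0,1)$, independent of $V$ and $p$, such that every pseudo-expectation satisfying $\mathcal S(V,p)$ has $\tilde{\mathbb E}\Phi\ge3c$.*

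*Proof.* Fix the magnitudes of $x$ and define the following polynomials in $u$:
$$s_j=|x_j|\langle u,a_j\rangle,\qquad h_j=|x_j|\langle z,a_j\rangle,\qquad \mu_l=\mathbb E_\pm\langle u,y\rangle^{2l},\qquad \Gamma_k=\sum_jh_js_j^{2k-1}.$$
We have $s_j^2,h_j^2\preceq1$ and $\sum_js_j^2,\sum_jh_j^2\preceq B^2$.

Let $\lambda\in(0,1)$ and $\Lambda=\lambda+\lambda^{1-r}\Phi$. The constants $C$ below do not depend on $\lambda$. The univariate inequality $h^2\le\lambda^2+\lambda^{2-r}h^r$ and the bound $h_j^r\preceq\Phi$ give
$$h_j^2\preceq\lambda\Lambda,\qquad \pm h_js_j\preceq\tfrac12(\lambda s_j^2+h_j^2/\lambda)\preceq\Lambda. \tag{6}$$

For a random sign $\epsilon$ with cumulants $\kappa_2=1,\kappa_4,\dots$ and any polynomial $f$, the cumulant expansion (Barbour, 1986) reads
$$\mathbb E[\epsilon f(\epsilon)]=\sum_{k\ge1}\frac{\kappa_{2k}}{(2k-1)!}\,\mathbb Ef^{(2k-1)}(\epsilon).$$
On monomials this is the usual recursion between moments and cumulants. Applying it to each sign of $x$ yields
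$$\mathbb E_\pm\big[\langle u,y\rangle^{2t+1}\langle z,y\rangle\big]=\sum_{k=1}^{t+1}\binom{2t+1}{2k-1}\kappa_{2k}\,\Gamma_k\,\mu_{t+1-k}. \tag{7}$$

*The terms with $k\ge2$.* By (6), $\pm\Gamma_k\preceq\Lambda\sum_js_j^{2k-2}\preceq\Lambda\sigma_u^{2k-2}$. Both directions of (2) then give
$$\pm\Gamma_k\mu_{t+1-k}\preceq C\Lambda\sigma_u^{2t}\preceq C\Lambda\mu_t. \tag{8}$$

*The term with $k=1$.* Write $\Gamma_1^q=E+R$, where $E$ is the sum of $\prod_{l=1}^qh_{j_l}s_{j_l}$ over ordered tuples of distinct indices. For a set $J$ of size $q$, the coefficient of $\prod_{j\in J}s_j^2$ in $\mu_q$ is $q!\,(2q-1)!!$. Cauchy–Schwarz therefore gives
$$E^2\preceq\Big(\sum_jh_j^2\Big)^q\sum_{j_1,\dots,j_q\text{ distinct}}\ \prod_ls_{j_l}^2\preceq\frac{B^{2q}}{(2q-1)!!}\,\mu_q. \tag{9}$$

Let $N_k=\sum_j(h_js_j)^k$. By Newton's identities, $R$ is a polynomial in $N_1,\dots,N_q$ that depends only on $q$, and each of its monomials contains a factor $N_k$ with $k\ge2$. We have $N_1^2\preceq B^4$ and $N_2\preceq B^2$. For $k\ge2$ we have $N_k^2\preceq N_2N_{2k-2}\preceq B^2N_2$. Finally, $N_2\preceq B^2\Lambda$ by (6). Hence
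$$R^2\preceq CN_2\preceq C\Lambda. \tag{10}$$

For any $\varepsilon>0$,
$$\Gamma_1\preceq\varepsilon+\varepsilon^{1-2q}\Gamma_1^{2q}\preceq\varepsilon+2\varepsilon^{1-2q}(E^2+R^2).$$
Multiply this by $(2t+1)\mu_t$, and use $\mu_t\preceq(2t-1)!!\,B^{2t}$ in the term containing $E^2$. Together with (7)–(10), we obtain
$$\mathbb E_\pm\big[\langle u,y\rangle^{2t+1}\langle z,y\rangle\big]\preceq(2t+1)\varepsilon\,\mu_t+K_q\,\mu_q+C\Lambda\mu_t, \tag{11}$$
where
$$K_q=\frac{2\,(2t+1)!!\,B^{2t+2q}\,\varepsilon^{1-2q}}{(2q-1)!!}.$$

Choose $\varepsilon=\rho/(32(2t+1))$. The double factorial outgrows every exponential, so we can choose $q\ge t$ with $K_q\le\rho/32$. This fixes the constant $C\ge1$ in (11).

Apply $\tilde{\mathbb E}$ to (11) and average over the magnitudes. Since $\Lambda$ is a sum of squares, (4) gives
$$\frac{\rho p}2\le\frac{\rho p}8+\frac{\rho p}8+4Cp\,\tilde{\mathbb E}\Lambda .$$
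With $\lambda=\rho/(32C)$ this says $\tilde{\mathbb E}\Lambda\ge2\lambda$, that is, $\tilde{\mathbb E}\Phi\ge\lambda^r$. Take $c=\lambda^r/3$. ∎

### 4.3 Rounding

Let $d=n^\ell$, $\zeta=z^{\otimes\ell}\in\mathbb R^d$ and $\alpha_j=a_j^{\otimes\ell}$. Then $\|\zeta\|^2\preceq1$ and $\Phi=\sum_j\langle\zeta,\alpha_j\rangle^4$. By (A2), distinct $\alpha_j$ have inner products of modulus at most $1/m$, so $\|\sum_j\alpha_j\alpha_j^\top\|\le2$.

For a unit vector $L$ with $\tilde{\mathbb E}\langle\zeta,L\rangle^2>0$, define
$$M_L=\frac{\tilde{\mathbb E}\big[\langle\zeta,L\rangle^2\zeta\zeta^\top\big]}{\tilde{\mathbb E}\langle\zeta,L\rangle^2}.$$
This matrix is positive semidefinite and has trace at most one.

**Lemma 6.** *Given a pseudo-expectation with $\tilde{\mathbb E}\Phi\ge3c$, one can compute in polynomial time a family of matrices $M_L$ such that, except with negligible probability, one of them satisfies $\alpha_j^\top M_L\alpha_j\ge c_1:=c^2/32$ for some $j$.*

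*Proof.* Let $\Sigma=\tilde{\mathbb E}\zeta\zeta^\top$ and $\pi_j=\alpha_j^\top\Sigma\alpha_j$. Then $\sum_j\pi_j\le2$ and $\tilde{\mathbb E}\langle\zeta,\alpha_j\rangle^4\le\pi_j$. The indices with $\pi_j<c/m$ contribute at most $c$ to $\tilde{\mathbb E}\Phi$. So some $j$ has $\pi_j\ge c/m$ and $\tilde{\mathbb E}\langle\zeta,\alpha_j\rangle^4\ge c\pi_j$. Write $\alpha=\alpha_j$ and $\pi=\pi_j$, so that $\alpha^\top M_\alpha\alpha\ge c$.

Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $4\pi/c$. The algorithm tries all of the at most $d$ possible projections. We have $\|(I-\Pi)\alpha\|^2\le c/4$. Hence $\|M_\alpha^{1/2}\Pi\alpha\|\ge\sqrt c/2$, and so
$$\|\Pi M_\alpha\Pi\|\ge c/4 .$$

Draw a $d\times d$ matrix $G$ of independent standard Gaussians, and let $L$ be a top unit eigenvector of
$$W(G)=\Pi\,\tilde{\mathbb E}\big[(\zeta^\top G\zeta)\,\zeta\zeta^\top\big]\,\Pi .$$

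To bound the variance of $W(G)$, take a unit vector $f$ and a $d^2\times d$ matrix $U$ with $\|U\|_F=1$. Then
$$\tilde{\mathbb E}\big[\langle f,\Pi\zeta\rangle\langle\zeta\otimes\zeta,U\Pi\zeta\rangle\big]\le\Big(\tilde{\mathbb E}\langle f,\Pi\zeta\rangle^2\cdot\tilde{\mathbb E}\|U\Pi\zeta\|^2\Big)^{1/2}\le4\pi/c .$$
The supremum of the left side over $U$ is $(\mathbb E_G\|W(G)f\|^2)^{1/2}$. Thus $\|\mathbb E_GW(G)^2\|\le(4\pi/c)^2$.

A Gaussian series $W$ with symmetric $d\times d$ coefficients satisfies $\mathbb E\|W\|\le(2\log(2d)\|\mathbb EW^2\|)^{1/2}$ (Tropp, 2015, Theorem 4.1.1). Hence $\mathbb E\|W(G)\|\le(4\pi/c)\sqrt{2\log(2d)}$.

Decompose $G=g\,\alpha\alpha^\top+G'$, where $g=\alpha^\top G\alpha$ is a standard Gaussian independent of $G'$. Then
$$W(G)=g\pi\,\Pi M_\alpha\Pi+W(G').$$
Jensen's inequality gives $\mathbb E\|W(G')\|\le\mathbb E\|W(G)\|$. By Markov's inequality and independence, with probability $n^{-O(1)}$ we have both
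$$\|W(G')\|\le(8\pi/c)\sqrt{2\log(2d)}\qquad\text{and}\qquad g\ge128c^{-2}\sqrt{2\log(2d)} .$$
On this event $\|W(G')\|\le g\pi c/16$. It follows that $L$ lies in the range of $\Pi$ and that $L^\top M_\alpha L\ge c/8$. Therefore
$$\alpha^\top M_L\alpha=\frac{\pi\,L^\top M_\alpha L}{L^\top\Sigma L}\ge\frac{c\pi/8}{4\pi/c}=c_1 .$$

Repeating the draw polynomially many times makes the failure probability negligible. A successful $L$ has $L^\top\Sigma L\ge c\pi/8\ge c^2\beta/8$, so draws with a smaller denominator can be discarded. ∎

### 4.4 Covering the solutions by subspaces

Lemma 6 gives only a weak correlation, with an atom that we cannot choose. Repeated use nevertheless reaches every solution.

**Lemma 7.** *Given $V$ and $p$, one can compute in polynomial time a family of unit vectors with the following property, except with negligible probability. For every solution $u$ of $\mathcal S(V,p)$, some member $f$ of the family has $\langle f,P_V^\perp u\rangle^2\ge c_1^2/2$.*

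*Proof.* Maintain a family $\mathcal M$ of matrices, initially empty. In each round, look for a pseudo-expectation that satisfies $\mathcal S(V,p)$ and the constraints
$$\zeta^\top M\zeta\le c_1^2/2\qquad(M\in\mathcal M). \tag{12}$$
Stop if there is none. Otherwise Lemmas 5 and 6 apply, and we add all the resulting matrices to $\mathcal M$.

Multiplying (12) by $\langle\zeta,L\rangle^2$ shows that matrices added in different rounds have Frobenius inner product at most $c_1^2/2$. Charge each round to an index $j$ supplied by Lemma 6. If $j$ is charged $N$ times, with matrices $M_1,\dots,M_N$, then
$$N^2c_1^2\le\|M_1+\dots+M_N\|_F^2\le N+N^2c_1^2/2 .$$
So $N\le2/c_1^2$, and the procedure stops after at most $2m/c_1^2$ rounds.

When it stops, every solution $u$ violates (12) for some $M$, since otherwise evaluation at $u$ would be feasible. Let $M^{(1)}$ be the $n\times n$ partial trace of $M$ over the last $\ell-1$ tensor factors. Because $\|z\|\le1$,
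$$z^\top M^{(1)}z=\langle M,zz^\top\otimes I\rangle\ge\zeta^\top M\zeta>c_1^2/2 .$$
The matrix $M^{(1)}$ is positive semidefinite with trace at most one. Hence any orthonormal eigenbasis of it contains a vector $f$ with $\langle f,z\rangle^2\ge c_1^2/2$. Output such a basis for every $M\in\mathcal M$. ∎

**Proof of Theorem 1.** For each power of two $p\in[\beta/2,1]$, build a tree of subspaces with root $\{0\}$ and depth $\lceil2/c_1^2\rceil$. The children of $V$ are the spaces $V+\mathrm{span}(f)$, where $f$ ranges over the output of Lemma 7. The depth is constant, so the trees have polynomial size.

Fix $i$ and take $p\le p_i\le2p$. If a node $V$ has $\|P_V^\perp a_i\|\ge\tau$, then Lemmas 4 and 7 give a child $V'$ with
$$\|P_{V'}a_i\|^2\ge\|P_Va_i\|^2+c_1^2/2 .$$
The left side never exceeds one, so some node is within distance $\tau$ of $a_i$.

Output a $\tau$-net of the unit ball of every node. Each net has constant size, and every atom is within $2\tau$ of the list. Running the construction with $\tau/2$ proves the theorem. ∎

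### 4.5 Correcting and testing candidates

A small error in the direction of frequent atoms can overwhelm the signal of a rare one. We remove such errors by a convex program. The *$\Delta$-correction* of $u_0$ is a minimizer of $\hat{\mathbb E}\langle u,y\rangle^{2t}$ subject to $\|u\|\le1$ and $\|u-u_0\|\le\Delta$. A candidate for which this set is empty is discarded.

The next three lemmas are proved in the appendix.

**Lemma 8.** *(a) If $\|u_0-a_i\|\le\Delta$, the $\Delta$-correction $u$ of $u_0$ satisfies $\mathbb E\sigma_{u-a_i}^{2t+2}\le C\Delta^2p_i$, where $C$ depends only on $B$.*

*(b) Suppose that all nonzero coefficients have modulus at least $b$. There is a constant $\Delta_0\in(0,1/10]$ and a polynomial-time refinement procedure that, except with negligible probability, maps any vector within $\Delta_0$ of $\pm a_i$ to a unit vector within $\beta$ of $\pm a_i$.*

For a vector $v$ of any length, write $Z_v=\sum_jv_j\xi_j$. Under (A1′), the law of $\langle u,y\rangle$ given $S$ is that of $Z_v$ with $v=A_S^\top u$.

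**Lemma 9.** *Suppose that $\nu$ is not Rademacher, and let $\varepsilon\in(0,1/2]$. There is a bounded Lipschitz function $F$, vanishing near zero, such that $\mathbb EF(\xi_1)>0$ and*
$$\mathbb EF(Z_v)\le0\qquad\text{whenever }\|v\|\le B\text{ and }\|v\|_\infty\le1-\varepsilon .$$

**Lemma 10.** *In the setting of Theorem 2(b), there is a polynomial-time test for unit vectors with the following guarantee, except with negligible probability. It accepts a vector within $\beta$ of some $\pm a_i$, and it rejects a vector farther than $\Delta_0$ from every $\pm a_i$.*

### 4.6 Putting everything together

**Proof of Theorem 2.** We may assume $\tau\le1/10$.

*Case (a).* Take $F$ from Lemma 9 with $\varepsilon=\tau^2/2$, and put $\theta=\mathbb EF(\xi_1)$. Choose $\delta>0$ so that $F$ vanishes on $[-\delta,\delta]$ and varies by at most $\theta/4$ over any distance $\delta$.

Run Theorem 1 with a small constant accuracy $\Delta$, and replace each candidate by its $\Delta$-correction. Accept $u$ if $\hat{\mathbb E}F(\langle u,y\rangle)\ge\theta\beta/4$, using enough samples that the error is below $\theta\beta/8$.

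Let $u$ be the correction of a candidate within $\Delta$ of $a_i$. By Lemma 8(a), (2), (3) and Markov's inequality,
$$\Pr\big(|\langle u,y\rangle-x_i|>\delta\big)\le C\delta^{-2t-2}\Delta^2p_i+n^{-\omega(1)} .$$
Outside this event, $|F(\langle u,y\rangle)-F(x_i)|\le(\theta/4)\mathbf 1\{i\in S\}$. Also $\mathbb EF(x_i)=\theta p_i$. For small enough $\Delta$ we get $\mathbb EF(\langle u,y\rangle)\ge\theta p_i/2$, so $u$ is accepted. Taking $\Delta\le\tau/2$ also ensures $\|u-a_i\|\le\tau$.

Conversely, an accepted $u$ has $\mathbb EF(\langle u,y\rangle)>0$. By Lemma 9, some support $S$ then has $\|A_S^\top u\|_\infty>1-\tau^2/2$. Since $\|u\|\le1$, the vector $u$ is within $\tau$ of some $\pm a_j$.

Two accepted vectors have inner product of modulus above $1/2$ exactly when they approximate the same atom. Keep one from each class. If the support of $\nu$ is bounded away from zero, run this procedure with $\tau\le\Delta_0$ and then apply Lemma 8(b).

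*Case (b).* Run Theorem 1 with accuracy $\Delta_0$, refine every candidate by Lemma 8(b), and apply the test of Lemma 10. Every atom has an accepted approximation, and every accepted vector is within $\Delta_0$ of some $\pm a_j$. Refine the accepted vectors once more and remove duplicates as above.

In both cases there are polynomially many failure events, each of negligible probability. ∎

## 5 Proofs of lower bounds

**Proof of Theorem 3.** Let $H=I-\frac12\mathbf 1_T\mathbf 1_T^\top$. Since $|T|=4$, this is an orthogonal reflection.

It fixes $x$ if $x$ vanishes on $T$ or has two entries of opposite signs there. Otherwise the restriction of $x$ to $T$ is $\pm\mathbf 1_P$ for a pair $P$, and $H$ replaces it by $\mp\mathbf 1_{T\setminus P}$. By the hypothesis on $S$, these two vectors are equally likely. Thus $Hx$ and $x$ have the same law, and we take $A'=AH$.

For $j\in T$, the column $a_j'$ has inner product $0$ or $\pm1/2$ with every column of $A$. It is therefore at distance at least $1$ from every $\pm a_i$. No output is correct to accuracy below $1/2$ for both dictionaries, and the output has the same law under both. ∎

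## 6 Concluding remarks and discussion

Random supports are not needed for learning a dictionary in polynomial time. Three questions remain.

**Running time.** The exponent comes from the degree of the relaxation, the repetitions in Lemma 6 and the depth of the tree. We have not optimized it, and the algorithm is not practical.

**Rare atoms at nearly linear sparsity.** We use a power $2t$ large enough that interference from other atoms falls below the frequency of the target. At sparsity $n/\mathrm{polylog}\,n$ with polynomially rare atoms, no constant power does this.

**Nonnegative coefficients.** Identity (7) uses random signs. With nonnegative coefficients, the conditional mean of $y$ depends on the support in an arbitrary way, and our proof does not apply.

## Appendix A Proofs of technical lemmas

### A.1 Proof of Lemma 8

(a) The atom $a_i$ is feasible for the convex program. By (5), both $a_i$ and $u$ have $2t$-th moment at most $2p_i$. So $e=u-a_i$ satisfies $\|e\|\le2\Delta$ and $\mathbb E\langle e,y\rangle^{2t}\le Cp_i$. By (2),
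$$\mathbb E\sigma_e^{2t+2}\le4B^2\Delta^2\,\mathbb E\sigma_e^{2t}\le C\Delta^2p_i .$$

(b) By symmetry we treat $+a_i$. Let $\chi(s)=\mathrm{sgn}(s)\mathbf 1\{|s|>b/2\}$, and let $u$ and $e$ be as in (a). Outside the event in (3), we have $\chi(\langle u,y\rangle)=\mathrm{sgn}(x_i)$ unless $|\langle e,y\rangle|>b/4$. Hence, for every unit vector $f$,
$$\mathbb E\Big[\big|\chi(\langle u,y\rangle)-\mathrm{sgn}(x_i)\big|\,|\langle f,y\rangle|\Big]\le C\,\mathbb E\big[\langle e,y\rangle^{2t+2}|\langle f,y\rangle|\big]+n^{-\omega(1)} .$$
By Cauchy–Schwarz over the signs and (2), the right side is at most $C\,\mathbb E\sigma_e^{2t+2}+n^{-\omega(1)}$. Part (a) bounds this by $C\Delta^2p_i+n^{-\omega(1)}$.

Sign symmetry gives $\mathbb E[\mathrm{sgn}(x_i)y]=\mathbb E|x_i|\,a_i$, and $\mathbb E|x_i|\ge bp_i$. So the normalized average $\hat{\mathbb E}[\chi(\langle u,y\rangle)y]$ is within $C\Delta^2+\beta/4$ of $a_i$, given polynomially many samples.

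Choose $\Delta_0$ with $C\Delta_0\le1/4$. Then one step halves the error bound whenever $\beta\le\Delta\le\Delta_0$, and $O(\log n)$ steps suffice. ∎

### A.2 Two facts about weighted sums

**Lemma 11.** *(i) Let $\|v^{(l)}\|\le B$, with coordinates made nonnegative and nonincreasing. Suppose that $\Pr(|Z_{v^{(l)}}|>1+\delta)\to0$ for every $\delta>0$. Then a subsequence converges in $\ell_2$ to some $v$ with $\|v\|_1\le1$. Along it, $Z_{v^{(l)}}$ converges in law to $Z_v$.*

*(ii) If $v$ is a finite vector with $\|v\|\le\varepsilon\le1/8$, there is an event $\mathcal E\supseteq\{|Z_v|>1/2\}$ with*
$$\Pr\big(\mathcal E\cap\{1/4\le|Z_v|\le3/4\}\big)\ge(1-64\varepsilon^2)\Pr(\mathcal E).$$

*Proof.* (i) Pass to a subsequence along which the norms converge and the coordinates converge to those of some $v\in\ell_2$. For $J_l\to\infty$ slowly enough, the first $J_l$ coordinates converge to $v$ in $\ell_2$. The remaining coordinates are at most $B/\sqrt{J_l}$.

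By Lindeberg's theorem, $Z_{v^{(l)}}$ converges in law to $Z_v$ plus an independent Gaussian of variance $\mathbb E\xi_1^2\,(\lim\|v^{(l)}\|^2-\|v\|^2)$. The limit is supported in $[-1,1]$. So this variance is zero, and the convergence holds in $\ell_2$.

For any $J$, with positive probability $\xi_1,\dots,\xi_J$ are as close to $1$ as we wish and the rest of the sum is nonnegative. Hence $\|v\|_1\le1$.

(ii) Let $\mathcal E$ be the event that some partial sum has modulus above $1/2$. At the first such time the modulus is at most $5/8$. The remaining sum is centered and has conditional variance at most $\varepsilon^2$. By Chebyshev's inequality, it exceeds $1/8$ in modulus with probability at most $64\varepsilon^2$. ∎

### A.3 Proof of Lemma 9

Since $\nu\{1\}<1/2$, we can choose $\delta\in(0,1/4]$ with $\vartheta:=\Pr(\xi_1>1-\delta/\varepsilon)<1/2$. Let $\varphi(s)=(|s|-1+\delta)_+$. We first show that
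$$\mathbb E\varphi(Z_v)\le\vartheta\,\mathbb E\varphi(\xi_1)\qquad\text{if }\|v\|_1\le1\text{ and }\|v\|_\infty\le1-\varepsilon. \tag{13}$$

The left side is convex and continuous in $v$, and invariant under signed permutations. It therefore suffices to check the extreme point $v=(1-\varepsilon,\varepsilon)$. There, $Z_v>1-\delta$ forces both $\xi_1$ and $\xi_2$ to exceed $1-\delta/\varepsilon$. By convexity,
$$(Z_v-1+\delta)_+\le(1-\varepsilon)(\xi_1-1+\delta)_+\mathbf 1\{\xi_2>1-\delta/\varepsilon\}+\varepsilon(\xi_2-1+\delta)_+\mathbf 1\{\xi_1>1-\delta/\varepsilon\}.$$
Taking expectations and using symmetry proves (13).

Let $f=\min(\varphi,\delta)/\mathbb E\varphi(\xi_1)$. This function is bounded, vanishes on $[-3/4,3/4]$, and has $\mathbb Ef(\xi_1)=1$. Fix $\omega\in(2\vartheta,1)$. For integers $k\ge8$ define
$$g_k(s)=\min\{(k|s|-1)_+,1\},\qquad F_k(s)=f(s)-\omega g_k(s)-k\min\{(|s|-1)_+,1\}.$$
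Each $F_k$ is bounded, is Lipschitz, and vanishes near zero. Moreover $\mathbb EF_k(\xi_1)\ge1-\omega>0$.

If $\|v\|\le\varepsilon'\le1/8$, Lemma 11(ii) gives
$$\mathbb EF_k(Z_v)\le\Pr(\mathcal E)\big[64\varepsilon'^2\|f\|_\infty-\omega(1-64\varepsilon'^2)\big].$$
Fix $\varepsilon'>0$ so small that the bracket is negative.

Suppose that no $F_k$ has the required property. Then there are vectors $v^{(k)}$ with $\varepsilon'\le\|v^{(k)}\|\le B$, $\|v^{(k)}\|_\infty\le1-\varepsilon$ and $\mathbb EF_k(Z_{v^{(k)}})>0$. The last term of $F_k$ forces the hypothesis of Lemma 11(i). So a subsequence converges to some $v\ne0$ that meets the conditions of (13).

The functions $g_k$ increase with $k$. Passing to the limit gives $\mathbb Ef(Z_v)\ge\omega\,\mathbb Eg_k(Z_v)$ for every fixed $k$, and hence $\mathbb Ef(Z_v)\ge\omega\Pr(Z_v\ne0)$. At most one of the two signs of $\xi_1$ makes $Z_v$ vanish, so $\Pr(Z_v\ne0)\ge1/2$. Thus $\mathbb Ef(Z_v)\ge\omega/2>\vartheta$, which contradicts (13). ∎

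### A.4 Proof of Lemma 10

Put $\varepsilon=\min\{10^{-3},\Delta_0^2/2\}$, and let $e_j$ denote the coordinate vectors. Call $v$ *null*, *single* or *split* if it is within Euclidean distance $\varepsilon$ of $0$, of some $\pm e_j$, or of some $(\pm e_j\pm e_l)/2$ with $j\ne l$, respectively.

There is a constant $\varepsilon_0\in(0,1/8)$ such that every $v$ with $\|v\|\le B$ and
$$\Pr\big(\mathrm{dist}(Z_v,\{0,\pm1\})>\varepsilon_0\big)\le\varepsilon_0 \tag{14}$$
has one of these three types. Otherwise, Lemma 11(i) would give a limit $v$ of counterexamples with $\|v\|_1\le1$ and all signed sums in $\{0,\pm1\}$. Then $\|v\|_1\in\{0,1\}$ and $\|v\|_1-2|v_j|\in\{0,\pm1\}$ for every $j$. So the limit has one of the three exact forms, a contradiction.

*The test.* Let $Z=\langle u,y\rangle$ and $\chi=\mathrm{sgn}(Z)\mathbf 1\{|Z|>1/2\}$. Accept $u$ if
$$\hat{\mathbb E}\,\mathbf 1\{\mathrm{dist}(Z,\{0,\pm1\})>\varepsilon_0\}\le\beta^4,\qquad \hat{\mathbb E}|\chi|\ge\beta/2,\qquad \|\hat{\mathbb E}\chi y\|\le1.1\,\hat{\mathbb E}\chi Z .$$

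If $\|u-a_i\|\le\beta$, then $|Z-x_i|\le\varepsilon_0$ except with negligible probability. So $\chi=x_i$ with the same exception. Since $\mathbb E[x_iy]=p_ia_i$, the test accepts $u$. The same holds for $-a_i$.

*Soundness.* Suppose that $u$ is accepted, and put $w=\mathbb E\chi y$. With enough samples,
$$\Pr\big(\mathrm{dist}(Z,\{0,\pm1\})>\varepsilon_0\big)\le2\beta^4,\qquad \Pr(\chi\ne0)\ge\beta/3,\qquad \|w\|\le1.11\langle w,u\rangle. \tag{15}$$

Call $S$ *regular* if $A_S^\top u$ satisfies (14), and give it the type of that vector. By Markov's inequality, the irregular supports have probability $O(\beta^4)$. If some regular support is single, then $u$ is within $\sqrt{2\varepsilon}\le\Delta_0$ of some $\pm a_j$, as required. We assume that none is single and derive a contradiction.

By Lemma 11(ii) and (15), the probability that $S$ is null and $\chi\ne0$ is at most $4\beta^4$. Therefore
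$$\Pr(\chi\ne0,\ S\text{ is not a regular split support})=O(\beta^4). \tag{16}$$
In particular, the regular split supports have total probability $\pi\ge\beta/4$.

Let $T=\{j:|\langle u,a_j\rangle|\ge1/2-\varepsilon\}$. Any five atoms have a Gram matrix of norm $1+o(1)$, while $5(1/2-\varepsilon)^2>1.2$. So $|T|\le4$. Every regular support meets $T$ in zero or two elements. If $|T|=4$, this contradicts (1).

It remains to exclude $|T|\le3$. Let $f=\sum_{j\in T}\mathrm{sgn}(\langle u,a_j\rangle)a_j$, so that $\|f\|\le1.74$. For a regular split support, (A2) gives $\|A_S^\top(f-2u)\|\le2\varepsilon+3\eta$. By (16) and Cauchy–Schwarz, all other supports together contribute $O(\beta^2)=o(\pi)$ to $\langle w,f-2u\rangle$. Hence
$$\langle w,f\rangle\ge2\langle w,u\rangle-(2\varepsilon+o(1))\pi .$$

On a split support, the two large terms have the same sign with probability $1/2$. Chebyshev's inequality then gives $\Pr(|Z|>1/2\mid S)\ge1/2-4\varepsilon^2\ge1/3$. Thus $\langle w,u\rangle\ge\pi/6$, and so $\langle w,f\rangle\ge1.98\langle w,u\rangle$. It follows that $\|w\|\ge1.13\langle w,u\rangle$, which contradicts (15). ∎
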